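\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand\Cpx{{\mathbb C}}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\vol{\operatorname{vol}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[Independent rows]{Eigenvalue distributions for random matrices with i.i.d.\ nearly isotropic rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $N\times N$ random matrices with independent, identically distributed rows, the eigenvalue distribution is shown to converge in probability to the Brown measure whenever the singular value distributions of the scalar shifts converge. The hypotheses are that the second moment matrix of a row is comparable to $I/N$ and that the length of a row has bounded fourth moment. No independence, concentration or anti-concentration is required within a row. Random Vandermonde matrices and two models of sparse random digraphs are special cases.
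\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_X$ and $\nu_X$ denote the uniform probability measures on the eigenvalues and on the singular values of a square matrix $X$. They are linked by Girko's formula
\[
\mu_X=\frac1{2\pi}\Delta_z\int\log s\,d\nu_{X-z}(s).
\]
When the measures $\nu_{X_N-z}$ have limits $\nu_z$, the same expression with $\nu_z$ in their place is called the \emph{Brown measure} of the limit. It need not be the limit of $\mu_{X_N}$, because the logarithm is unbounded at $0$; see~\cite{BC}.

\begin{defi}
A sequence of $N\times N$ random matrices $X_N$ is \emph{admissible} if the rows of $X_N$ are independent copies of a random row vector $x\in\Cpx^N$ and, for a constant $\kappa$ not depending on $N$,
\[
\kappa^{-1}I\le N\,\Ex(x^*x)\le\kappa I,\qquad \Ex|x|^4\le\kappa .
\]
\end{defi}

The motivating example is the random Vandermonde matrix, with $x=N^{-1/2}(\zeta,\ldots,\zeta^N)$ and $\zeta$ uniform on the unit circle. Its asymptotic singular value moments are weighted sums over all set partitions~\cite{RD}, and Dykema~\cite{D} expressed their generating function through the purely crossing ones. Boedihardjo and Dykema~\cite{BD} found all of its asymptotic $*$-moments. These calculations determine a Brown measure, and one wants to know whether it describes the eigenvalues. The usual methods do not apply. A row depends on a single random variable. Moreover, the purely crossing partition $\{\{1,3\},\{2,4\}\}$ has weight $2/3$, whereas concentration of quadratic forms in $x$ would force the Marchenko--Pastur law. We show that neither feature matters.

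\begin{thm}\label{thm:main}
Let $X_N$ be admissible. For every $r_0<\infty$,
\begin{equation}\label{eq:main}
\lim_{\eta\downarrow0}\;\limsup_{N\to\infty}\;\Ex\int_{|z|\le r_0}\int\log\Big(1+\frac{\eta^2}{s^2}\Big)\,d\nu_{X_N-z}(s)\,d^2z=0 .
\end{equation}
If $\Ex\nu_{X_N-z}$ converges weakly to $\nu_z$ for almost every $z$, then $\mu_{X_N}$ converges weakly in probability to the Brown measure $\frac1{2\pi}\Delta_z\int\log s\,d\nu_z(s)$, which is a rotation invariant probability measure. Every subsequence has a further subsequence along which the limits $\nu_z$ exist.
\end{thm}

Independence cannot be weakened to exchangeability. A uniform permutation matrix with $\lfloor\sqrt N\rfloor$ random rows set to zero satisfies both moment conditions. Its Brown measure is uniform on the unit circle, yet all but $o(N)$ of its eigenvalues vanish.

For independent entries, the circular law is due in final form to Tao and Vu~\cite{TV}. Sah, Sahasrabudhe and Sawhney~\cite{SSS1} proved convergence for Bernoulli$(d/N)$ entries, where the limit is not circular. Han and Song~\cite{HS} obtained Brown measure limits for independent entries with a variance profile, under a Dini condition on the entry law. For dependent entries within a row, circular laws were proved under log-concavity, a fixed row sum, or related conditions~\cite{A,AC,NV,CP}. \'Sniady~\cite{S} obtained the Brown measure in general after adding Gaussian noise. We know of no published result for unperturbed matrices that needs only moment conditions on a row.

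The proof treats singular values of size $e^{-T}$ in three ranges of $T$. Section~\ref{sec:corners} provides the estimates for $1\ll T\ll N$, Section~\ref{sec:fixed} treats large fixed $T$, and Section~\ref{sec:least} treats $T$ of order $N$. In Section~\ref{sec:vandermonde} these are combined and applied. Following a truncated determinant while rows and columns are added is an idea from~\cite{SSS1,SSS2}. Lemma~\ref{lem:walk}(b) is a determinantal form of the pinning lemma (compare~\cite{CEGHR}). Lemma~\ref{lem:split} is a cavity computation by Lindeberg's method, related to freeness over the diagonal~\cite{ACDGM}.

\medskip\noindent
{\bf Notation.}
We write $X=X_N$, with rows $x_j$; the $e_j$ are coordinate rows. The Hilbert--Schmidt norm is $\|\cdot\|_2$ and $|A|^2=A^*A$. Always $T\ge1$ and $\eta=e^{-T}$, and $n(A,T)$ is the number of eigenvalues of $|A|^2$ not exceeding $\eta^2$. Unless it is said to be fixed, $z$ is an independent uniform point of $\mathbb A=\{1/r_0\le|z|\le r_0\}$, where $r_0\ge2$, and $\Ex$ and $\Prob$ include $z$. Constants $C,c>0$ may depend on $\kappa$ and $r_0$. We let $X^{(k)}$ be the principal submatrix of $X$ on a uniformly random set of $k$ indices, and
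\[
a_T(k)=\Ex\log\det\big(\eta^2+|X^{(k)}-z|^2\big).
\]
Admissibility gives $\Ex\Tr|X|^4\le CN$ and $\Prob(\|X\|_2^2>2\kappa N)\le C/N$.

\section{Determinants of submatrices}\label{sec:corners}

\begin{lemma}\label{lem:apriori}
If $B$ is $d\times d$, the singular values $s_i$ of $B-z$ satisfy
\[
\Ex\sum_i|\log s_i|\le Cd\log(2+\|B\|_2^2/d).
\]
Also, $|a_T(k)|\le CN$.
\end{lemma}
\begin{proof}
Concavity gives $\sum\log(1+s_i^2)\le d\log(1+\|B-z\|_2^2/d)$. Since $\Ex\log|\lambda-z|\ge-C$ for every $\lambda\in\Cpx$, we have $\Ex\sum\log s_i\ge-Cd$. Both assertions follow.
\end{proof}

A few additional random rows remove most of the small singular values.

\begin{lemma}\label{lem:observe}
Let $1\le K\le T\le N$. Let $B$ be $d\times d$, with $d\le N$ and $\|B\|_2^2\le C_1N$. Let $y\in\Cpx^d$ be a random row, independent of $z$, such that $\Ex|y|^4\le C_1$ and at most $N/K$ eigenvalues of $N\Ex(y^*y)$ lie below $1/C_1$. If $Y$ consists of $m=\lceil KN/T\rceil$ independent copies of $y$, then
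\[
\Ex\,n\Big(\binom{B-z}{Y},T\Big)\le CK^{-1/5}\frac NT,
\]
where $C$ depends also on $C_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:apriori} we may assume that $K$, and hence $T$, is large. Put
\[
Q=(\eta^2+|B-z|^2+|Y|^2)^{-1},\qquad u=-\log\det Q,
\]
and $\gamma(y)=\int_{|z|\le r_0+1}\log(1+yQy^*)\,d^2z$. As the rows of $Y$ are added one at a time, the expected increments of the integral of $u$ decrease, and their sum is at most $CN$. So a further copy $y$ has $\Ex\gamma(y)\le CT/K$. Given $Y$, call $y$ good if $\gamma(y)\le TK^{-1/2}$. Let $\Sigma=N\Ex_y(y^*y1_{\rm good})$, and let $V$ be its spectral subspace below $1/(2C_1)$. These do not depend on $z$. By the Markov and Cauchy--Schwarz inequalities, $\Ex\dim V\le CNK^{-1/4}$.

Let $E$ be the span of the singular vectors being counted. Write $E=E'\oplus E''$, according to whether the eigenvalues of the compression of $\Sigma$ to $E$ are at most $\eta$ or not.

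A unit vector $v\in E'$ has $|v_{V^\perp}|\le C\eta^{1/2}$. Require $v_{V^\perp}$ to be orthogonal to the right singular vectors of $B$ with singular value above $\eta^{-1/4}$; this costs at most $CN\eta^{1/2}$ dimensions. Then the compression $B_V$ satisfies $|(B_V-z)v_V|\le C\eta^{1/4}$. By Lemma~\ref{lem:apriori} for $B_V$, $\Ex\dim E'\le CK^{-1/5}N/T$.

Let $k=\dim E''$ and suppose $k\ge2eN\eta^{1/2}$. The matrix $Q\Sigma$ has $k$ eigenvalues of size at least $1/(2\eta)$. By the Cauchy--Binet formula, independent copies $y_1,\ldots,y_k$ satisfy
\[
\Ex_y\Big(\det(y_iQy_j^*)_{i,j\le k}\prod_i1_{y_i\text{ good}}\Big)\ge k!\,(2\eta N)^{-k}\ge e^{kT/2}.
\]
So there are $k$ good rows whose addition to $Y$ raises $u$ at the point $z$ by at least $kT/2$. Both $u$ and the raised function are logarithms of sums of squared moduli of polynomials of degree at most $N$, hence subharmonic. Let $\bar u(z)$ be the mean of $u$ on the disc about $z$ of area $4K^{-1/2}$. By Hadamard's inequality, the good rows raise this mean by at most $kT/4$. Thus $kT/4\le\bar u(z)-u(z)$. The Riesz mass of $u$ is at most $CN$, so $\Ex(\bar u-u)\le CNK^{-1/2}$. This bounds $\Ex\dim E''$ as required.
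\end{proof}

\begin{lemma}\label{lem:visible}
In the same setting, let $K\le T/8$. Let $E=E(z)$ be a subspace on which $|(B-z)v|\le\eta|v|$, with orthogonal projection $P_E$, and let $p=\Prob_y(|yP_E|^2\ge\eta^{1/2})$. Then
\[
\dim E\le\xi+CKpN/T,\quad\text{where }\xi\ge0\text{ and }\Ex\xi\le CK^{-1/5}N/T.
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:observe} with $T/8$ in place of $T$. On average, $mp$ rows of $Y$ have $|yP_E|^2\ge\eta^{1/2}$. The others form a matrix whose restriction to $E$ has at most $m\eta^{1/8}$ squared singular values above $\eta^{3/8}$. On the remaining part of $E$, the tall matrix has norm at most $\eta^{1/8}$.
\end{proof}

\begin{defi}
Let $B$ be $f\times f$, with rows $b_j$, and fix $z\in\mathbb A$. A \emph{stage} is a pair $I\subseteq J\subseteq\{1,\ldots,f\}$. The elements of $J\setminus I$ are \emph{free} and their number is the \emph{gap}. With $A=(B-z)_{IJ}$, let
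\[
\phi=\log\det(\eta^2+AA^*),\qquad \|y\|_A^2=\eta^2y_J(\eta^2+A^*A)^{-1}y_J^* .
\]
For a row $b$ and distinct free indices $j,j'$, let
\[
\Delta(b,j)=\log\frac{4(\eta^2+\|b-ze_j\|_A^2)}{|z|^2\|e_j\|_A^2},\qquad \iota(j,j')=-\log\sin^2\angle(e_j,e_{j'}),
\]
the angle being the Hermitian angle for $\|\cdot\|_A$. We write $\Delta^\pm$ for the positive and negative parts; note that $\Delta^-\le2T+C$. Let $\phi(k,k')$ be the mean of $\phi$ over stages of sizes $(k,k')$.
\end{defi}

\begin{lemma}\label{lem:walk}
Take a uniform stage of sizes $(k,k+g)$ and uniform distinct free indices.
\begin{enumerate}
\item[(a)] $\phi(k+1,k+g)-\phi(k,k+g-1)=\log(|z|^2/4)+\Ex\Delta(b_j,j)$.
\item[(b)] For each $k$, the sum of $\Ex\iota(j,j')$ over $g\ge2$ is at most $2T+\log(1+\|B\|_2^2/f)$.
\item[(c)] At any stage and for any $b$ and $t\ge0$, the proportion of free $j$ with $\Delta^-(b,j)>t$ is at most $(1/g+\omega)^{1/2}$, where $\omega$ is the proportion of free pairs with $\iota>t$.
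\end{enumerate}
\end{lemma}
\begin{proof}
Adding a row $y$ to $A$ adds $\log(\eta^2+\|y\|_A^2)$ to $\phi$. Deleting columns adds the logarithm of the Gram determinant of the corresponding $e_j$. This gives (a). If $\gamma_g=-\Ex\log\|e_j\|_A^2\ge0$, it also gives $\Ex\iota=\gamma_{g-1}-\gamma_g$. Now (b) follows from $\|e_j\|_A^2\ge\eta^2/(1+|Be_j^*|^2)$. Finally, if $\|b-ze_j\|_A\ge\|b-ze_{j'}\|_A$, then
\[
4\|b-ze_j\|_A^2\ge|z|^2\|e_j-e_{j'}\|_A^2\ge|z|^2\|e_j\|_A^2e^{-\iota(j,j')}.
\]
So $\min(\Delta^-(b,j),\Delta^-(b,j'))\le\iota(j,j')$, which implies (c).
\end{proof}

\begin{lemma}\label{lem:window}
Let $T\le N$, $m\ge1$ and $k+M\le N$. Then
\begin{gather}
|a_T(k+M)-a_T(k)|\le CTM,\label{eq:lip}\\
a_T(k+M)\ge a_T(k)-C(M+Tm+TM/\sqrt m).\label{eq:mono}
\end{gather}
If also $k\ge N/2$, $k+M+2m\le N$ and $1\le K\le T/8$, then for some $k'\in(k,k+M]$,
\begin{equation}\label{eq:count}
\Ex\,n(X^{(k')}-z,T)\le Cm+C\frac NT\Big(K^{-1/5}+K\Big(\frac N{MT}+\frac1T+\frac1{\sqrt m}\Big)^{1/2}\Big).
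\end{equation}
\end{lemma}
\begin{proof}
Take $B=X$ and take expectations. Adding a column changes $\phi$ by an amount in $[0,2T+C]$, and adding a row by an amount in $[-2T,C]$. This gives~\eqref{eq:lip}.

For free $j$, the row $x_j$ is independent of the stage and its law does not depend on $j$. Integrating Lemma~\ref{lem:walk}(c) over $t$ therefore gives $\Ex\Delta^-\le C(T/\sqrt g+\sqrt{T\,\Ex\iota})$. By (b), the average of this over $g\in(m,2m]$ is at most $CT/\sqrt m$. To get~\eqref{eq:mono} for $M>2m$, add $g-1$ columns, apply (a) $M-2m$ times, add the remaining columns and rows, and average over $g$. For $M\le2m$ use~\eqref{eq:lip}.

In the situation of~\eqref{eq:count}, sum (a) over $M$ steps. The total change of $\phi$ is at most $CN$, so for some $k'$ and some $g\le2m$, a stage of sizes $(k'-1,k'-1+g)$ has
\begin{equation}\label{eq:budget}
\Ex|\Delta(x_j,j)|\le C(N/M+1+T/\sqrt m).
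\end{equation}
Let $I'=I\cup\{j\}$. Let $E$ and $F$ be the right and left singular subspaces of $X_{I'I'}-z$ for singular values at most $\eta$. Let $F'\subseteq F$ be the subspace, of codimension at most $2m$, orthogonal to the columns of $X_{I',J\setminus I'}$. Define $p$ as in Lemma~\ref{lem:visible} for $E$ and $y=x_{I'}$. Define $q$ likewise for $F'$, the adjoint matrix, and a uniform coordinate row. That lemma gives
\begin{equation}\label{eq:pq}
\Ex\dim E\le Cm+C\frac NT\big(K^{-1/5}+K\,\Ex\min(p,q)\big).
\end{equation}

Let $x$ be a new copy of a row. If $|x_{I'}P_E|^2\ge\eta^{1/2}$, then $\|x\|_A^2\ge\eta^{1/2}/2$. If $|e_jP_{F'}|^2\ge\eta^{1/2}$, then with $A'=(X-z)_{I'J}$,
\[
\frac{\eta^2}{\eta^2+\|x_j-ze_j\|_A^2}=\eta^2\big((\eta^2+A'A'^*)^{-1}\big)_{jj}\ge\frac{\eta^{1/2}}2 .
\]
Given $I'$, the index $j$ is uniform in it, so both events occur with probability $\Ex(pq)$. When they do, either $\|e_j\|_A^2\ge\eta$ and $\Delta^-(x_j,j)\ge T/2-C$, or $\|e_j\|_A^2<\eta$ and $\Delta^+(x,j)\ge T/2-C$. Thus $\Ex(pq)\le C(1+\Ex|\Delta|)/T$. Since $\min(p,q)^2\le pq$, \eqref{eq:budget} and~\eqref{eq:pq} give~\eqref{eq:count}.
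\end{proof}

\section{Singular values at a fixed scale}\label{sec:fixed}

Write $\eta+\eta^{-1}|X-z|^2=\eta+\sum_jH_j$, with the \emph{joined} summands $H_j=\eta^{-1}|x_j-ze_j|^2$. We will replace them by \emph{split} summands
\begin{equation}\label{eq:split}
H_j=\frac{x_j^*x_j}{\eta+\tau_j^\circ}+\frac{|z|^2e_j^*e_j}{\eta+\rho_j^\circ}.
\end{equation}
(In the joined summand, $|\cdot|^2$ denotes the rank one matrix.) For $H=\eta+\sum_jH_j$ with summands of either kind, let $S_j=(H-H_j)^{-1}$. The \emph{cavity variables} are
\[
\rho_j=x_jS_jx_j^*,\qquad\tau_j=|z|^2e_jS_je_j^*,
\]
where $j$ is a uniformly random index.

\begin{lemma}\label{lem:split}
Fix $\eta$, let $z=z_N\in\mathbb A$ be deterministic, and assume only the upper bounds in the definition of admissibility. Suppose the cavity variables of the joined matrix converge in law to $\rho$ and $\tau$. Then there are i.i.d.\ pairs $(\rho_j^\circ,\tau_j^\circ)$, independent of $X$, such that for the split matrix, $(\rho_j,\tau_j,\rho_j^\circ,\tau_j^\circ)$ converges in law to four independent variables distributed as $\rho,\tau,\rho,\tau$.
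\end{lemma}
\begin{proof}
Give each index an independent uniform time $t_j\in[0,1]$, at which its summand is split. Draw $\rho_j^\circ$ and $\tau_j^\circ$ independently from the laws of the cavity variables at time $\lfloor Nt_j\rfloor/N$. This defines $H=H(t)$ recursively, and the data attached to different indices are i.i.d. Constants in this proof depend on $\eta$, and errors are uniform in $t$.

Let $y$ be an independent row which is either a uniform coordinate row, or a copy of $x$ set to zero when $|x|>N^{1/4}$. For $f$ with $f,f',f''$ bounded, let $\Phi=\Ex_yf(yH^{-1}y^*)$. Changing one summand changes $H^{-1}$ by a matrix of bounded norm and rank, hence $\Phi$ by $O(1/N)$. So $\Phi$ has variance $O(1/N)$ and $\frac d{dt}\Ex\Phi=O(1)$. In particular, the law of $\rho_j$ given $S_j$ is asymptotically deterministic.

Let $w=\bar z\,x_jS_je_j^*$, whose second moment given $S_j$ is $O(1/N)$. Let $d_j=|z|^2(H^{-1})_{jj}$. Let $\hat\rho_j$ be $\rho_j$ if $j$ is joined and $\rho_j^\circ$ if it is split. Then $d_j$ differs by $o(1)$ in probability from $(1/\tau_j+1/(\eta+\hat\rho_j))^{-1}$. Suppose $\Xi$ is a bounded function of $H$ that changes by $o(1)$ when a summand is deleted. By concentration of $\Phi$,
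\[
\Ex(\Xi)\,\Ex(e^{-s/d_j})=\Ex(\Xi e^{-s/\tau_j})\,\Ex(e^{-s/(\eta+\hat\rho_j)})+o(1)\qquad(s\ge0).
\]
The last expectation is at least $e^{-s/\eta}$, and the functions $e^{-s/\tau}$ span a dense subspace of $C[0,r_0^2/\eta]$. Therefore $\tau_j$ is asymptotically independent of $\Xi$. Also, its law changes by $o(1)$ between two times whenever the laws of $d_j$ and $\hat\rho_j$ do. In particular, the rounding of $t_j$ is immaterial.

It now suffices to show $\frac d{dt}\Ex\Phi=o(1)$. This derivative is $N$ times the expected effect of splitting a uniform index $j$. Put $q=yS_jy^*$, $u=yS_jx_j^*$, $v=\bar z\,yS_je_j^*$. In the joined and split cases, $q-yH^{-1}y^*$ equals, respectively,
\[
\frac{|u-v|^2}{\eta+\rho_j+\tau_j-2\operatorname{Re}w},\qquad
(u,v)\begin{pmatrix}\eta+\rho_j+\tau_j^\circ&w\\ \bar w&\eta+\rho_j^\circ+\tau_j\end{pmatrix}^{-1}(u,v)^* .
\]
The moment assumptions give
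\[
\Ex\big(|w|(|u|^2+|v|^2)+|u|^2|v|+|u||v|^2+|uv|^2\big)=O(N^{-5/4}).
\]
So we may set $w=0$ and expand $f$ into a part in $|u|^2$, a part in $|v|^2$, and the cross term $2f'(q)\operatorname{Re}(u\bar v)/(\eta+\rho_j+\tau_j)$. Given $S_j$, the mean of $x_j/(\eta+\rho_j+\tau_j)$ has length $O(N^{-1/2})$, so the cross term has expectation $O(N^{-3/2})$. Hence
\[
\tfrac d{dt}\Ex\Phi=\Ex\big(\psi(\tau_j^\circ)-\psi(\tau_j)+\chi(\rho_j^\circ)-\chi(\rho_j)\big)+o(1),
\]
where
\begin{align*}
\psi(s)&=N\,\Ex_{y,x_j}\Big(f\Big(q-\frac{|u|^2}{\eta+\rho_j+s}\Big)-f(q)\Big),\\
\chi(s)&=N\,\Ex_y\Big(f\Big(q-\frac{|v|^2}{\eta+s+\tau_j}\Big)-f(q)\Big).
\end{align*}
These functions are bounded, Lipschitz, and determined by $j$ and $S_j$. The two $\chi$ terms cancel asymptotically because of the conditional law of $\rho_j$. Each value $\psi(s)$ is a function of $S_j$ alone. It changes by $o(1)$ under perturbations of bounded norm and rank, since these change $u$ by $O(1/N)$ in $L^2$ and change $q,\rho_j$ by $O(1/N)$ in $L^1$. So $\psi(s)$ is asymptotically independent of $\tau_j$, and the two $\psi$ terms cancel as well.
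\end{proof}

\begin{prop}\label{prop:fixed}
Every subsequence of an admissible sequence has a further subsequence along which
\[
\lim_{T\to\infty}\;\limsup_{N\to\infty}\;\max_{k\ge(1-T^{-1/2})N}\frac TN\,\Ex\,n(X^{(k)}-z,T)=0 .
\]
\end{prop}
\begin{proof}
Here $o_N(1)$ refers to $N\to\infty$ with $T$ fixed, and $o(1)$ to the iterated limit. Let $\xi_1\ge\xi_2\ge\cdots$ be the squared moduli of the entries of $x$, with sum $\xi$. Choose the subsequence so that $(\xi,\xi_1,\xi_2,\ldots)$ converges in law, in the product topology.

\emph{Case 1:} the limit has $0<\xi=\xi_1+\cdots+\xi_d$ with positive probability, for some $d$. Then there are $d$ and $C_1$ such that, with probability bounded below, $x$ is \emph{special}: it is within $o_N(1)$ of a row having exactly $d$ nonzero entries, with moduli in $[1/C_1,C_1]$. The same holds for the rows of $X^{(k)}$.

\emph{Case 2:} otherwise. Choose $\eps_N\to0$ slowly, so that $\Prob(|x|\le\eps_N)$ tends to the limiting probability of $\xi=0$, which is less than $1$. Delete from $X^{(k)}$ the rows of length at most $\eps_N$ and the corresponding columns, obtaining $X'$. Up to a perturbation of squared Hilbert--Schmidt norm $\eps_N^2N$, the matrix $X^{(k)}-z$ is block triangular with diagonal blocks $X'-z$ and $-z$. Discarding singular values of $X$ above $e^{T/2}$ gives
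\[
n(X^{(k)}-z,2T)\le n(X'-z,T)+e^{-T}\|X\|_2^2+o_N(N).
\]
So it suffices to treat $X'$. On $\{\xi>0\}$, the limit has either infinitely many nonzero $\xi_i$ or $\xi>\sum\xi_i$. Thus the rows of $X'$ have the following property.
\begin{quote}
$(*)$ If each coordinate is retained independently with a fixed positive probability, the retained length is bounded away from $0$ in probability.
\end{quote}

Suppose the conclusion fails. Lemma~\ref{lem:visible}, used on both sides as in~\eqref{eq:pq} with a large fixed $K$ and $F'=F$, shows that $\Ex\min(p,q)$ is bounded below. We can therefore fix $z$ and the index set so that the conditional means of $p$ and $q$ are at least some $\delta>0$. By Markov's inequality we may also require that special rows keep probability bounded below in Case~1. In Case~2 we may require that, with retention probability $\delta/2$, the retained length exceeds a fixed constant with probability at least $1-\delta/2$. Call the resulting matrix $X$ and its size $N$; its rows are i.i.d.

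Pass to a subsequence in $N$ so that Lemma~\ref{lem:split} applies, and take $\rho$ and $\tau$ independent. The two implications following~\eqref{eq:pq} show that
\[
\Prob(\rho\ge\eta^{-1/2}/2)\ge\delta,\qquad\Prob(\rho+\tau\le2\eta^{1/2})\ge\delta .
\]
Let $\Lambda=e^{\sqrt T}$. By the pigeonhole principle, choose a continuity point $\theta\in[\eta^{1/4},\eta^{-1/4}]$ of both laws such that each gives mass $o(1)$ to $[\theta/\Lambda,\theta\Lambda]$.

The split matrix $H$ is $\eta$ plus $2N$ terms $ay^*y$: \emph{row terms} with $y=x_j$, and \emph{coordinate terms} with $y=ze_j$. The \emph{leverage} of a term is
\[
a\,yH^{-1}y^*=\frac t{a^{-1}+t},\qquad t=y(H-ay^*y)^{-1}y^* .
\]
Here $t$ is $\rho_j$ or $\tau_j$, respectively, up to $o_N(1)$ in probability. Call a term \emph{heavy} if $a^{-1}<\eta+\theta$, and call a row term \emph{exposed} if $t\ge\theta$. Apart from $o(N)$ borderline terms, heavy terms have $a\theta\ge\Lambda/2$, the others have $a\theta\le1/\Lambda$, and exposed terms have $t\ge\theta\Lambda$. All counts here are in expectation.

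Let $\mathcal S$ consist of the heavy coordinate terms and the heavy unexposed row terms. By Lemma~\ref{lem:split}, their total leverage is
\[
N\,\Ex\frac{\tau1_{\rho<\theta}+\rho1_{\rho<\theta}1_{\tau<\theta}}{\eta+\rho+\tau}+o(N)\le N\,\Prob(\rho<\theta)+o(N).
\]
The right side is the number of heavy coordinate terms, up to $o(N)$.

Lower the coefficients of the heavy exposed, non-borderline row terms to $1/(\theta\sqrt\Lambda)$, obtaining $H'\le H$. Each of these terms still has leverage at least $1-\Lambda^{-1/2}$. All other leverages increase, as does $\eta\Tr H^{-1}$, while the sum of all these quantities remains $N$. So the leverage of $\mathcal S$ increases by $o(N)$.

Write $\theta H'=M+M'$, where $M$ is the contribution of $\mathcal S$. The matrix $M'$ is a sum of positive matrices of rank $o(N)$ and of trace $o(N)$, so it has $o(N)$ eigenvalues above $1$. Hence
\[
\Tr M(M+1)^{-1}\le\Tr M(M+M')^{-1}+o(N)\le N\,\Prob(\rho<\theta)+o(N).
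\]
Let $\Pi$ project onto the coordinates whose terms are not heavy, and let $Y$ consist of the heavy unexposed rows. Up to rank $o(N)$, we have $M\ge c\Lambda(1-\Pi+|Y|^2)$ and $\|Y\|\le\Lambda^{1/8}$. Consider the sum of the range of $1-\Pi$ and the right singular subspace of $Y\Pi$ above $\Lambda^{-1/8}$. Apart from $o(N)$ dimensions, $M\ge c\Lambda^{1/2}$ as a form on this sum. It follows that $Y\Pi$ has only $o(N)$ singular values above $\Lambda^{-1/8}$. Since $\Ex\Tr|X|^4\le CN$, we get $\Ex\|Y\Pi\|_2^2=o(N)$. Heaviness of the $j$-th row term has probability at least $\delta-o(1)$ and is independent of $x_j$ and of the data at other indices. Therefore
\begin{equation}\label{eq:cut}
\Ex\big(|x_j\Pi|^2\,1_{\text{row term $j$ is not exposed}}\big)=o(1).
\end{equation}

In Case~2 this contradicts $(*)$: the projection $\Pi$ is independent of $X$ and retains each coordinate with probability at least $\delta/2$, while a row is unexposed with probability at least $\delta-o(1)$.

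In Case~1, call the first of the $d$ positions of a special row its lead, and let $p_l$ be the probability of being special with lead $l$. Since $\sum p_l\ge c$, the leads with $p_l\ge c/(2N)$ carry mass at least $c/2$. Hence, with probability bounded below, all of the following occur: $x_j$ is special; another special row with a heavy term has the same lead; the coordinate term of this lead is not heavy; those of all other positions of the two rows are heavy; and none of these terms is borderline. Then $|x_j\Pi|$ is bounded below. But $x_j$ is, up to $o_N(1)$, a bounded combination of the vectors of at most $2d$ other heavy terms. So its $t$ is at most $C\theta/\Lambda+o_N(1)$ and it is not exposed. This contradicts~\eqref{eq:cut}.
\end{proof}

\section{The smallest singular value}\label{sec:least}

Let $\ell(t)=N^{-1}\log|t|$ and $\ell^+=\max(\ell,0)$. For a matrix $A$, let $\vol A$ be the sum of $\ell^+$ over its singular values.

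In the next three lemmas, $z\in\mathbb A$ is fixed and $W$ is an $m\times m$ matrix whose rows $w_i$ are i.i.d.\ with an \emph{arbitrary} law $\mathcal L$. The number $N$ is a parameter, taken sufficiently large in terms of $m$, so factors depending only on $m$ have negligible effect on $\ell$. ``With high probability'' refers to $m\to\infty$, uniformly in $\mathcal L$ and $z$.

\begin{lemma}\label{lem:corank}
Fix $C_0,\sigma,\eps>0$. With high probability, $\vol W\le C_0$ implies that $n(W_{FF}-z,\sigma N)\le\eps m$ for every set $F$ of indices.
\end{lemma}
\begin{proof}
Suppose $F$ violates this and put $T=\sigma N$. Then
\[
\log\det(\eta^2+|W_{FF}-z|^2)\le-2\eps mT+2C_0N+O(m).
\]
Apply Lemma~\ref{lem:walk} to $W_{FF}$, with $g\in(\eps m/8,\eps m/4]$. The last $g$ rows lower $\phi$ by at most $2Tg$, so (a) gives $\sum_k\Ex\Delta^-\ge\eps mT$ for each $g$. Average over $k$ and $g$, and use (b) and $\Delta^-\le3T$. We find a stage with gap at least $\eps m/8$ such that the mean of $\iota$ is $O(N/m)$, and at least a proportion $\eps/8$ of the free indices have $\Delta^-(w_j,j)>\eps T/4$.

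Fix a stage $(I,J)$ and the rows in $I$, and suppose the first property holds. By (c), the expected number of free $j$ with $\Delta^-(w_j,j)>\eps T/4$ is $O(\sqrt m)$. These events are independent, so the second property has probability at most $O(m^{-1/2})^{\eps^2m/64}$. There are only $3^m$ stages.
\end{proof}

\begin{defi}\label{defi:rigid}
Fix $a,s\in(0,1)$ and an integer $D$. A set $I\subseteq\{2,\ldots,m\}$ is \emph{rigid} if there is a column $v\in\Cpx^m$ such that
\begin{enumerate}
\item[(a)] $(W-z)v$ vanishes outside the first coordinate,
\item[(b)] the numbers $v_i$, $i\in I$, lie in $D$ discs of radius $e^{4sN}$,
\item[(c)] for every union $\Omega$ of $D$ discs of radius $e^{6sN}$, $\mathcal L\{w:wv\in\Omega\}\le1-a$.
\end{enumerate}
\end{defi}

Subsets of rigid sets are rigid. The next lemma bounds the probability of rigidity by a sum over set partitions.

\begin{lemma}\label{lem:rigid}
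Fix $a,s,D,C_0$. There is an event $\mathcal G$ of high probability such that, for every $I$ and conditionally on the rows outside $I$,
\[
\Prob(\mathcal G,\ \vol W\le C_0,\ I\text{ is rigid})\le e^{-a|I|+o(m)}.
\]
\end{lemma}
\begin{proof}
Let $\sigma=s/(10D^2)$, and let $\mathcal G$ be the event of Lemma~\ref{lem:corank}, with $\eps\to0$ slowly. Suppose $v$ shows that $I$ is rigid. Apply the pigeonhole principle to the distances between the centers of the discs. This gives $\theta\in[4s,5s]$, from a fixed finite list, and a partition $\pi$ of $I$ with at most $D$ blocks, such that $\ell(v_i-v_{i'})$ is at most $\theta$ within blocks and at least $\theta+5\sigma$ between blocks.

Let $F$ be the complement of $I\cup\{1\}$. Let $\mathcal V$ be the set of $v'$ such that $(W-z)v'$ vanishes on $F$ and $\ell(v'_i-v'_{i'})\le\theta$ within blocks. Both $W-z$ and the pseudo-inverse of $W_{FF}-z$ are sums of a matrix of rank $o(m)$ and one of norm $O(e^{\sigma N})$. The kernel of $W_{FF}-z$ has dimension $o(m)$. Solving for $v'_F$, we see that the vectors $((W-z)v')_I$, $v'\in\mathcal V$, lie within $C_me^{(\theta+3\sigma)N}$ of a subspace $E$ of dimension $o(m)$.

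A maximal minor of a basis of $E$ gives a set $Q\subseteq I$ of size $\dim E$ such that $\|y\|_\infty\le m\|y_Q\|_\infty$ on $E$. Let $\mathcal V_Q$ be the set of $v'\in\mathcal V$ for which $(W-z)v'$ vanishes on $Q$. For a block $B\in\pi$, let
\[
\mathcal C_B=\{w:\ell(wv'-zv'_{\min B})\le\theta+4\sigma\text{ for all }v'\in\mathcal V_Q\}.
\]
Then $w_i\in\mathcal C_B$ for all $i\in B$. Since $v\in\mathcal V_Q$, the sets $\mathcal C_B$ are disjoint and have total measure at most $1-a$.

For fixed $\theta,\pi,Q$, these sets do not depend on the $n=|I\setminus Q|$ rows in $I\setminus Q$. With $n_B=|B\setminus Q|$, the probability of what we have just described is at most
\[
(1-a)^n\prod_{B\in\pi}(n_B/n)^{n_B}.
\]
The product is at most the reciprocal of the multinomial coefficient of the $n_B$. So its sum over $\pi$ is at most $D^{|Q|}(m+1)^D$. There are $e^{o(m)}$ choices of $\theta$ and $Q$.
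\end{proof}

For a real function $h$ on the indices, let $W^h$ have entries $e^{-Nh(i)}W_{il}e^{Nh(l)}$.

\begin{lemma}\label{lem:explore}
Given $a,\beta,s\in(0,1)$, there is $\eps>0$ with the following property. For all $D$ and $C_0$, with high probability there do not exist a function $h\ge0$ and a row $u$ such that
\begin{enumerate}
\item[(a)] $\vol W\le C_0$ and $\vol W^h\le\eps m$,
\item[(b)] $u(W-z)$ is a multiple of $e_2$, and $g(l)=-\ell(u_l)$ satisfies $g\ge h$ everywhere and $g\le s/2$ at $\beta m$ or more indices,
\item[(c)] $\{h\le3s\}$ becomes rigid after removal of at most $\eps m$ indices.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $L$ large in terms of $a,\beta$, put $\sigma=s/(8L^4)$, and then choose $\eps$ small. A \emph{procedure} is a rule that reads rows one after another, each choice depending on those already read, and then names a set of unread indices. By Lemma~\ref{lem:rigid} and a union bound, including one over the removed indices, we may use the following principle for each fixed $\gamma\ge1/(2L^4)$.
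\begin{quote}
(P) In a given family of at most $e^{a\gamma m/2}$ procedures, none names a subset of $\{h\le3s\}$ with $\gamma m$ or more elements.
\end{quote}

\emph{Pivots.} Choose sets $Q,P$ of equal size maximizing $\ell(\det W^h_{QP})-\sigma|Q|$. Then $|Q|\le\eps m/\sigma$. Put $W'=W-W_{\cdot P}W_{QP}^{-1}W_{Q\cdot}$. Its entries are ratios of minors, so maximality gives
\begin{equation}\label{eq:gauge}
c_{il}:=\sigma-\ell(W'_{il})\ge h(l)-h(i).
\end{equation}
The same construction with $h=0$ gives $\tilde Q$, of size at most $C_0/\sigma$, and $W''$ with $\ell(W''_{il})\le\sigma$. Let $Z$ be the span of $e_2$ and the rows of $W$ in $Q\cup\tilde Q$.

\emph{Parents.} Choose $s'\in[s/2,s]$ so that at most $m/L^4$ indices have $g\in(s'-3\sigma,s']$, and let $B=\{g\le s'\}$. By (b),
\[
zu=u_BW'+u_{B^c}W''+y,\qquad y\in Z.
\]
By~\eqref{eq:gauge} and $g\ge h$, the set $S_0=\{l:\ell(y_l)>-s'+2\sigma\}$ lies in $\{h\le3s\}$. By Warren's theorem~\cite{W}, $m$ real quadratic polynomials in $d\le m$ variables have at most $(Cm/d)^d$ strict sign patterns. So there are at most $(Cm/\dim Z)^{2\dim Z}$ possibilities for $S_0$ once $Z$ is known. By (P), $|S_0|\le m/L^4$. Every $l\notin S_0$ with $g(l)\le s'-3\sigma$ has a \emph{parent} $i\in B$ with $\ell(u_iW'_{il})\ge-g(l)-\sigma$, that is,
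\begin{equation}\label{eq:parent}
c_{il}\le g(l)-g(i)+2\sigma .
\end{equation}

\emph{Degrees.} Let $\Gamma_i=\{l:c_{il}\le s+2\sigma\}$. It contains the children of $i$, and it lies in $\{h\le3s\}$ if $h(i)\le3s/2$. Among such $i$, repeatedly select one whose $\Gamma_i$ has more than $L$ elements not yet covered. If the covered set reached size $m/L^4$, it would do so after at most $m/L^5+1$ selections, contrary to (P). So the selection ends with a covered set $F$ of size less than $m/L^4$. Let $\Gamma_i'=\Gamma_i\setminus F$ if this has at most $L$ elements, and $\Gamma_i'=\emptyset$ otherwise. The first alternative holds whenever $h(i)\le3s/2$.

For each fixed choice of $Q$, $P$ and the selected indices, condition on the rows in $Q$ and the selected rows. These have $\Gamma_i'=\emptyset$, and the other $\Gamma_i'$ are i.i.d. Let $p_l=\Prob(l\in\Gamma_i')$, so $\sum p_l\le L$. The digraph they define has an expected number of at most $L^k$ cycles of length $k$, and disjoint cycles occur independently. The probability of $m/L^4$ disjoint cycles of length at most $L^4$ is therefore superexponentially small. We may assume it occurs for none of the choices.

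\emph{Seeds.} Take as seeds the elements of $B$ that have no parent or lie in $F$, and one element from each remaining cycle of the parent map. Now $B$ is a forest rooted at seeds. Add the least populated residue class of depths modulo $L^4$. There are at most $6m/L^4$ seeds, and every element of $B$ is within $L^4$ generations of one. Label each seed $l$ with a multiple of $s/4$ in $[g(l),g(l)+s/4]$.

Call a directed path from a seed \emph{allowed} if the label plus each partial sum of the costs $c_{il}$ is at most $3s/2$. By~\eqref{eq:gauge}, allowed paths stay in $\{h\le3s/2\}$. By~\eqref{eq:parent}, they reach all of $B$. Consider the procedure that first reads the rows in $Q$ and the selected rows, and then repeatedly reads the least unread index known to end an allowed path. With $t=\lfloor\beta m/4\rfloor$, it continues for at least $2t$ steps. It belongs to a family of at most $\exp(CmL^{-4}\log L)$ procedures, indexed by the pivots, selected indices and labeled seeds.

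\emph{The frontier.} For each of these procedures, the successive sets $\Gamma_i'$ are i.i.d.; extend the sequence independently if the procedure stops. The union $U_k$ of the first $k$ has mean size $\psi(k)=\sum_l(1-(1-p_l)^k)$. By the bounded differences inequality, a deviation of $\beta^2m/1000$ at $k=t$ or $2t$ has probability at most $4\exp(-c\beta^4m/L^2)$. So we may assume there is no such deviation for any procedure.

Each index read is a seed or lies in an earlier $\Gamma_i'$, so $|U_{2t}|\ge2t-6m/L^4$. On the other hand, the Cauchy--Schwarz inequality gives
\[
\psi(2t)\le2\psi(t)-\psi(t)^2/m .
\]
Together these yield $|U_t|\ge t+\beta^2m/40$. After $t$ steps, the procedure can thus name $\beta^2m/50$ unread elements of $U_t\subseteq\{h\le3s\}$. This contradicts (P).
\end{proof}

We return to an admissible sequence and random $z$.

\begin{prop}\label{prop:least}
Let $G=(X-z)^{-1}$. Then $\ell^+(\|G\|)\to0$ in probability.
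\end{prop}
\begin{proof}
Put $\lambda=\ell(\|G\|)$, and suppose $\Prob(\lambda\ge11s)\ge p_0>0$ along a subsequence, where $0<s<1$. We may assume $\|X\|_2^2\le2\kappa N$. We will contradict Lemma~\ref{lem:explore}.

\emph{Many entries are large.} Apply Lemma~\ref{lem:observe} to $X$ and $X^*$, with coordinate rows, $T=sN/8$ and a large fixed $K$. Outside an event of probability $p_0/2$ in $(X,z)$, each tall matrix has all singular values above $e^{-T}$ with conditional probability at least $1/2$. Then every unit vector mapped by $X-z$ or its adjoint to length at most $e^{-2T}$ has a fixed positive proportion of coordinates with $\ell\ge-s/7$. Use this first for the least left singular vector, and then for the resulting long columns of $G$. We get $\beta>0$ such that, with probability at least $p_0/2$, we have $\lambda\ge11s$ and $\ell(G_{il})\ge\lambda-s/3$ for a proportion $4\beta$ of the pairs.

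Take independent uniform indices $i_0,j$ and let $v=Ge_j^*$. With $p_1=\beta^2p_0$, the following event has probability at least $4p_1$:
\begin{equation}\label{eq:event}
\ell(|v|)\ge10s,\qquad\#\{l:\ell(G_{i_0l})\ge\lambda-s/3\}\ge2\beta N .
\end{equation}

\emph{The values $xv$ are spread out.} We claim there is $a>0$ such that, for every $D$ and all large $N$, the following has probability at most $p_1$: $\ell(|v|)\ge10s$, and some $D$ discs of radius $e^{6sN}$ carry more than $1-a$ of the law of $xv$, where $x$ is a new row.

Draw $n=\lceil D/a\rceil$ further rows $x^{(k)}$. If such discs exist, then $x$ shares one with some $x^{(k)}$, except with probability $2a$. Fix $X$, $j$ and the $x^{(k)}$, discarding rows longer than $N$. Consider the functions
\[
z\mapsto\ell^+\big((x-x^{(k)})v(z)\big).
\]
After addition of $\ell(\det(X-z))$, they are subharmonic, locally bounded above, and have integrals bounded below, uniformly in $N$. Such functions form a precompact subset of $L^1(\mathbb A)$~\cite[Theorem~4.1.9]{H}. So the values of $x$ fall into a bounded number of classes, not depending on $z$, on each of which these $n$ functions vary by at most $sa/n$ in mean.

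Let $x'$ be a conditionally independent copy of $x$ given its class, and $y=x-x'$. The probability that the discs exist but $\ell(yv)>8s$ is at most $3a+o(1)$. The matrix $\Ex(y^*y)$ differs from $2\Ex(x^*x)$ by bounded rank, so Lemma~\ref{lem:observe} applies with $T=sN$. If the tall matrix has no singular value below $e^{-sN}$ and $\ell(|v|)\ge10s$, then one of its $\lceil K/s\rceil$ added rows has $\ell(yv)>8s$. The probability in the claim is thus at most $CK^{-1/5}/s+3a\lceil K/s\rceil+o(1)$. Choose $K$ and then $a$.

\emph{Reduction to $m$ rows.} Extend $j,i_0$ to a uniformly random list $J$ of $m$ distinct indices, and relabel so that $j=1$ and $i_0=2$. With $O=J^c$, put
\[
W=X_{JJ}-X_{JO}(X_{OO}-z)^{-1}X_{OJ},\qquad\text{so that}\quad G_{JJ}=(W-z)^{-1}.
\]
Given $z$, $J$ and the rows in $O$, the rows of $W$ are i.i.d.\ linear images $w$ of $x$, and $wv_J=xv$. By Lemma~\ref{lem:apriori}, there is $C_1$, not depending on $m$, such that outside probability $p_1/2$,
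\begin{equation}\label{eq:tight}
\vol G\le C_1,\quad|\ell(\det(X-z))|\le C_1,\quad|\ell(\det G_{JJ})|\le C_1 .
\end{equation}
Then $\vol W\le C_0:=2C_1+1$. Take $\eps<s/3$ as in Lemma~\ref{lem:explore}, and put $\sigma=\eps/10$ and $\eps'=\eps/(10C_1+10)$.

\emph{Heights.} For $\delta>0$, let
\[
h_\delta(l)=\min\{\theta\ge0:\Prob_x(|(x-x_l)v|\le e^{\theta N})\ge\delta\}.
\]
On~\eqref{eq:tight}, this is at most $C_1+1$ with probability $1-o(1)$. Along a subsequence, $\Ex\min(h_\delta(l),C_1+1)$ converges for all rational $\delta$, to a bounded monotone function of $\delta$. So we can fix $\delta$ such that, for every $\delta'<\delta$ and every large $m$, the set
\[
E=\{1\}\cup\{l\in J:h_\delta(l)>h_{\delta'}(l)+\sigma\}
\]
has at most $\eps'm$ elements, outside a further event of probability $p_1/2$.

Let $h=0$ on $E$, and elsewhere let $h$ be $h_\delta$ rounded up to a multiple of $\sigma$. For $i\notin E$, we have $x_iv=zv_i$, and the disc of radius $e^{Nh(i)}$ about this point has mass at least $\delta$. Take a maximal disjoint family of these discs for each value of $h$. This gives at most $D=\lceil(C_1+3)/(\sigma\delta)\rceil$ representatives, such that each $i\notin E$ has one, $i'$, with
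\begin{equation}\label{eq:cluster}
|v_i-v_{i'}|\le2r_0e^{Nh(i)} .
\end{equation}

Fix a large $m$. For $l\in J\setminus\{1\}$, regard $\ell(\det(X-z))$ and the numbers $\ell^+(dv)$ as functions of $x_l$ alone, where $d$ runs over the rows $e_i$ and $e_i-e_k$ with $i,k\in J$. Divide their joint range into cubes of side $\sigma$. On~\eqref{eq:tight}, only boundedly many cubes occur. So for small $\delta'$, outside probability $p_1/2$, the cube of the actual row $x_l$ has conditional probability at least $\delta'$ for each $l$.

If $h_{\delta'}(l)>0$, there is then a row $x_l+b$ in the same cube with $\ell(bv)\ge h_{\delta'}(l)-\sigma/2$. Substituting it for $x_l$ multiplies the determinant by $1+bGe_l^*$ and subtracts $(dGe_l^*)(bv)/(1+bGe_l^*)$ from $dv$. Since the cube is unchanged,
\begin{equation}\label{eq:local}
\ell(dGe_l^*)+h_{\delta'}(l)\le\ell^+(dv)+3\sigma .
\end{equation}

\emph{Conclusion.} Let $u=e^{-N(\lambda+5\sigma)}e_2G_{JJ}$. Taking $d=e_2$ in~\eqref{eq:local} gives $g\ge h$; if $l\in E$ or $h_{\delta'}(l)=0$, this is immediate from $h(l)\le2\sigma$. By~\eqref{eq:event} and the law of large numbers, Lemma~\ref{lem:explore}(b) holds with high probability. Condition (c) follows from~\eqref{eq:cluster} and the claim above.

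For (a), take $d=e_i-e_{i'}$ in~\eqref{eq:local}. If $i,l\notin E$ and $h_{\delta'}(l)>0$, then
\[
\ell(G_{il}-G_{i'l})\le h(i)-h(l)+6\sigma .
\]
The matrix $(G_{i'l})$ has rank at most $D$. The other columns have $h(l)\le2\sigma$, and $G_{JJ}$ has at most $C_1/\sigma$ singular values above $e^{\sigma N}$. Hence $G_{JJ}^h$ has at most $\eps'm+D+C_1/\sigma$ singular values above $e^{7\sigma N}$, and none above $e^{(2C_1+2)N}$. Its determinant is $\det G_{JJ}$, so
\[
\vol(W^h-z)=\vol G_{JJ}^h-\ell(\det G_{JJ})\le0.9\,\eps m+O(1).
\]
Thus, for every large $m$ and all sufficiently large $N$ in the subsequence, conditions (a)--(c) hold with probability at least $p_1$. This contradicts Lemma~\ref{lem:explore}.
\end{proof}

\section{Convergence, and random Vandermonde matrices}\label{sec:vandermonde}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The eigenvalues satisfy $\sum|\lambda_i|^2\le\|X\|_2^2$. So the measures $\Ex\mu_X$ are tight, and $N^{-1}\log|\det(X-z)|$ is bounded in mean square on every disc. In particular, it suffices to prove~\eqref{eq:main} with $\mathbb A$ in place of the disc. We may work along a subsequence supplied by Proposition~\ref{prop:fixed}. Observe that
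\begin{equation}\label{eq:double}
a_{2T}(k)-a_{4T}(k)\le4T\,\Ex\,n(X^{(k)}-z,T)+Ne^{-2T}.
\end{equation}

Fix powers of two $1\ll L_0\ll T_0$. For each power of two $T\in[T_0,N/L_0]$, let
\[
L=\min\Big(\frac{L_0T}{T_0},\frac NT\Big),\qquad m=\Big\lceil\frac NTL^{-1/2}\Big\rceil,\qquad M=\Big\lceil\frac NTL^{1/8}\Big\rceil .
\]
Then $L\le T$ and $m\ge L^{1/2}$. By~\eqref{eq:count} with $K=L^{1/32}$, there is $k_T\in(N-3M,N-2M]$ such that
\[
\Ex\,n(X^{(k_T)}-z,T)\le CL^{-c}N/T .
\]
Doubling $T$ multiplies $M$ by less than $2/3$, so $k_T\le k_{2T}$. By~\eqref{eq:double}, followed by~\eqref{eq:mono} at level $4T$,
\[
a_{4T}(k_{2T})\ge a_{2T}(k_T)-CNL^{-c}.
\]
For the last value $T_1$ of $T$, we use $N$ in place of $k_{2T}$. The errors are summable from both ends, so
\[
a_{4T_1}(N)\ge a_{2T_0}(k_{T_0})-CNL_0^{-c}.
\]
Put $T'=T_0/L_0$. By Proposition~\ref{prop:fixed} and $O(\log L_0)$ uses of~\eqref{eq:double}, if $T_0$ is large enough then $a_{2T_0}(k_{T_0})\ge a_{T'}(k_{T_0})-N/L_0$ for large $N$. By~\eqref{eq:lip}, $a_{T'}(k_{T_0})\ge a_{T'}(N)-CNL_0^{-7/8}$. Finally, $T_1>N/(2L_0)$, so Proposition~\ref{prop:least} and uniform integrability give $a_{4T_1}(N)=\Ex\log|\det(X-z)|^2+o(N)$. Altogether,
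\[
\limsup_{N\to\infty}\frac1N\Big(a_{T'}(N)-\Ex\log|\det(X-z)|^2\Big)\le CL_0^{-c}.
\]
This proves~\eqref{eq:main}.

For fixed $\eta$ and $z$, the Efron--Stein inequality shows that $N^{-1}\log\det(\eta^2+|X-z|^2)$ has variance $O(1/N)$. If $\nu_z$ exists, its mean tends to $\int\log(\eta^2+s^2)\,d\nu_z(s)$. By~\eqref{eq:main}, $N^{-1}\log|\det(X-z)|$ therefore converges in mean, locally in $L^1$, to $\int\log s\,d\nu_z(s)$. Taking Laplacians gives the convergence of $\mu_X$, and tightness shows that the limit has mass one.

For rotation invariance, replace $z$ by $e^{i\theta}z$ in one row at a time. Only the quantity $w$ in the proof of Lemma~\ref{lem:split} is affected, so each replacement changes the expected regularized logarithmic determinant by $O(N^{-1/2})$. The last assertion follows from tightness and a diagonal argument, since singular values are $1$-Lipschitz in $z$.
\end{proof}

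\begin{cor}
Let $X_N=(N^{-1/2}\zeta_i^{\,j})_{i,j\le N}$, with $\zeta_i$ independent and uniform on the unit circle. Then $\mu_{X_N}$ converges weakly in probability to the Brown measure of the $C[0,1]$-valued R-diagonal $*$-distribution found in~\cite{BD}.
\end{cor}
\begin{proof}
The sequence is admissible with $\kappa=1$. By~\cite[Theorem~3.28]{BD}, all expected $*$-moments converge. The limit of $N^{-1}\Ex\Tr|X_N|^{2n}$ is a sum over the partitions of $\{1,\ldots,n\}$, with weights in $[0,1]$~\cite{RD}, so it is at most $n^n$. Thus the limiting $2n$-th moment of $\Ex\nu_{X_N-z}$ is at most $(\sqrt n+|z|)^{2n}$. By Carleman's criterion, $\nu_z$ exists and is determined by the $*$-moments.
\end{proof}

More generally, take any $N$ distinct characters $\chi_j$ of a compact abelian group, and i.i.d.\ nodes $g_i$ whose density with respect to Haar measure lies between $1/\kappa$ and $\kappa$. The matrices $(N^{-1/2}\chi_j(g_i))$ are admissible. So Theorem~\ref{thm:main} applies to Vandermonde matrices with arbitrary exponents, in any number of variables, and with such nonuniform nodes. In all these cases, convergence of the eigenvalue distribution reduces to convergence of singular value distributions.

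\begin{cor}
Fix an integer $d\ge1$, and let the rows of $X_N$ be independent and uniform among the $0$--$1$ vectors with exactly $d$ ones. Then $\mu_{X_N}$ converges weakly in probability to a deterministic rotation invariant measure. The same holds for independent Bernoulli$(d/N)$ entries, for every real $d>0$.
\end{cor}
\begin{proof}
Both sequences are admissible. Expand an expected $*$-moment of order $n$ over the partitions recording coincidences among the vertices of a closed walk. A partition with $v$ vertices and $e\ge v-1$ distinct edges contributes $N^{v-1-e}$ times a convergent factor, whose limit is at most $(1+d)^n$. There are at most $n^n$ partitions, so Carleman's criterion applies again.
\end{proof}

The convergence in the Bernoulli case is the theorem of~\cite{SSS1}.

\begin{thebibliography}{99}

\bibitem{A} R.~Adamczak, \emph{On the Marchenko--Pastur and circular laws for some classes of random matrices with dependent entries}, Electron. J. Probab. \textbf{16} (2011), 1065--1095.

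\bibitem{AC} R.~Adamczak and D.~Chafa\"\i, \emph{Circular law for random matrices with unconditional log-concave distribution}, arXiv:1303.5838.

\bibitem{ACDGM} B.~Au, G.~C\'ebron, A.~Dahlqvist, F.~Gabriel and C.~Male, \emph{Large permutation invariant random matrices are asymptotically free over the diagonal}, arXiv:1805.07045.

\bibitem{BD} M.~Boedihardjo and K.~Dykema, \emph{Asymptotic $*$-moments of some random Vandermonde matrices}, arXiv:1602.02815.

\bibitem{BC} C.~Bordenave and D.~Chafa\"\i, \emph{Around the circular law}, Probab. Surv. \textbf{9} (2012), 1--89.

\bibitem{CEGHR} A.~Coja-Oghlan, A.~Erg\"ur, P.~Gao, S.~Hetterich and M.~Rolvien, \emph{The rank of sparse random matrices}, Random Structures Algorithms \textbf{62} (2023), 68--130.

\bibitem{CP} C.~Connell and P.~Patel, \emph{The circular law for random matrices with intra-row dependence}, arXiv:1801.04659.

\bibitem{D} K.~Dykema, \emph{Generating functions for purely crossing partitions}, arXiv preprint, February 2016.

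\bibitem{HS} Y.~Han and Z.~Song, \emph{A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.

\bibitem{H} L.~H\"ormander, \emph{The analysis of linear partial differential operators I}, Springer, 1983.

\bibitem{NV} H.~Nguyen and V.~Vu, \emph{Circular law for random discrete matrices of given row sum}, arXiv:1203.5941.

\bibitem{RD} \O.~Ryan and M.~Debbah, \emph{Asymptotic behavior of random Vandermonde matrices with entries on the unit circle}, IEEE Trans. Inform. Theory \textbf{55} (2009), 3115--3147.

\bibitem{SSS1} A.~Sah, J.~Sahasrabudhe and M.~Sawhney, \emph{The limiting spectral law for sparse iid matrices}, arXiv preprint, 2023.

\bibitem{SSS2} A.~Sah, J.~Sahasrabudhe and M.~Sawhney, \emph{The sparse circular law, revisited}, arXiv:2310.17600.

\bibitem{S} P.~\'Sniady, \emph{Random regularization of Brown spectral measure}, J. Funct. Anal. \textbf{193} (2002), 291--313.

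\bibitem{TV} T.~Tao and V.~Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M.~Krishnapur, Ann. Probab. \textbf{38} (2010), 2023--2065.

\bibitem{W} H.~E.~Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. \textbf{133} (1968), 167--178.

\end{thebibliography}
\end{document}
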